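# A 9/5-Approximation for Min-Cost Dynamic Stochastic Matching with Metric Costs and Uniform Abandonment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic stochastic matching problem, agents arrive according to Poisson processes and abandon after exponential sojourn times. The platform pays for each match and each abandonment. When the costs satisfy the triangle inequality and the abandonment rates are uniform, Aouad and Sarıtaç (2022) gave a 3-approximation of the optimal online policy and asked whether a better ratio is possible.

Under the same two assumptions, we obtain a deterministic 9/5-approximation. The earlier policy cannot reach this ratio, as we show that it can lose a factor arbitrarily close to 2. If the triangle inequality holds but the abandonment rates differ by a factor $\Delta$, our method gives a $(4\sqrt{\Delta}-1)$-approximation, and the order $\sqrt\Delta$ is best possible relative to their linear programming benchmark. Our policy assigns each waiting agent a price that depends on the agents already present. The analysis extracts a dual solution of the benchmark from every state of the system.

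*Key words:* dynamic matching; abandonment; approximation algorithms; dual fitting.

## 1. Introduction

A car-pooling platform that keeps a rider waiting may find her a cheaper shared trip, but it may also lose her. The value of waiting depends on who else is present. A rider who is alone in her area can expect to be paired with the next suitable request. If several riders are waiting for the same requests, each additional one is worth less.

Aouad and Sarıtaç (2022) formulated this problem as an average-cost Markov decision process. Their main theorem for cost minimization gives a 3-approximation, provided that the costs satisfy the triangle inequality and all agents abandon at the same rate. It is attained by the *vertex-additive* policy. This policy assigns a fixed marginal cost to each type, and it matches two agents whenever the match costs no more than the sum of their marginal costs. The marginal costs depend only on types, so they do not distinguish the lone rider from the redundant one.

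We show that making this distinction improves the guarantee. When a waiting agent is matched with a newcomer, the newcomer is spared the cost of waiting. We let waiting agents claim part of this future saving, in order of arrival, and we make sure that no part is claimed twice.

### 1.1. Preview of main results

**Improved approximation ratio.** Under the triangle inequality and uniform abandonment rates, a deterministic policy costs at most $9/5$ times the linear programming (LP) benchmark of Aouad and Sarıtaç. It is therefore a $9/5$-approximation of the optimal online policy (Theorem 1). The policy only needs to solve piecewise-linear equations in one variable.

**Heterogeneous abandonment rates.** Under the triangle inequality alone, the same policy with other parameters is a $(4\sqrt\Delta-1)$-approximation, where $\Delta$ is the ratio of the largest to the smallest abandonment rate. If abandonment penalties make up at most a fraction $\varepsilon$ of the LP optimum, we also obtain the ratio $1+4\sqrt{\varepsilon\Delta}$ (Theorem 2).

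**Reward maximization.** Suppose that each type's abandonment rate is at most $\sigma<1$ times its arrival rate. On any graph, a variant of the policy then earns at least a fraction $1-2\sqrt\sigma$ of the fluid upper bound (Theorem 3). This by-product concerns thick markets and does not improve the worst-case ratio for rewards.

**Negative results.** Under both assumptions, the vertex-additive policy can lose a factor arbitrarily close to $2$, and the optimal policy can cost arbitrarily close to $7/6$ times the LP benchmark. With heterogeneous rates, the latter gap can be as large as $\sqrt\Delta/4$ (Theorem 4).

### 1.2. Related literature

**Dynamic matching with abandonment.** The model was introduced by Aouad and Sarıtaç (2022) and, for rewards, by Collina et al. (2020). Later approximation results mostly concern rewards. AmaniHamedani et al. (2024) beat the ratio $1-1/e$ on bipartite graphs where one side cannot wait. Arnosti et al. (2026) obtain the optimal competitive ratio $1/2$ on general graphs. Such guarantees do not carry over to costs, because the transformation between the two objectives involves an additive constant. He et al. (2026) prove that a longest-queue policy is asymptotically optimal in large markets, with constants that depend on the instance.

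For costs, Chen et al. (2025) study the curvature of the LP benchmark and identify special cases in which it is exact. To our knowledge, 3 has remained the best ratio under the assumptions of Theorem 1.

**Metric techniques.** We take from Aouad and Sarıtaç the benchmark, the marginal costs, and the observation that these costs are Lipschitz. Their marginal costs resemble the facility location radii of Mettu and Plaxton (2003). Mari et al. (2022) use related radii for matching with delays under Poisson arrivals, where agents never abandon and the benchmark is offline.

Two further ideas come from facility location: clients make offers that shrink once they are served, and the resulting payments are scaled into a dual solution (Jain et al. 2003). Bounding an average cost by the drift of a potential function is standard. Our contribution is a pricing rule that makes these tools work when agents both arrive and leave.

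## 2. Modeling Approach

**Agents and costs.** Let $\mathcal T$ be a finite set of types. Agents of type $k$ arrive according to an independent Poisson process of rate $\lambda_k>0$. Unless matched earlier, each abandons after an independent exponential time of rate $\mu_k\in(0,\infty)$, at a penalty $a_k\in[0,\infty)$. Two waiting agents of types $k$ and $j$, possibly equal, can be matched at cost $c_{kj}=c_{jk}\in[0,\infty]$. The system starts empty, and $\theta_u$ denotes the type of agent $u$.

**Policies.** A policy $\pi$ may match waiting agents at any time, using the history of arrivals and abandonments. Let $C_t$ be its cost up to time $t$. We set
$$c^\pi=\limsup_{t\to\infty}\frac{\mathbb E[C_t]}{t},\qquad \mathrm{OPT}=\inf_\pi c^\pi .$$
Under every policy, the expected number of waiting agents is at most $\sum_k\lambda_k/\mu_k$ at all times.

**Notation.** We write $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$, with the conventions $(s-\infty)^+=0$ and $0\cdot\infty=0$. We put $\Delta=\max_k\mu_k/\min_k\mu_k$. A vector $v$ indexed by types is *Lipschitz* if $v_j\le v_k+c_{kj}$ for all $k,j$.

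## 3. Linear Programming Benchmark

In the following program, $x_{kj}$ stands for the rate of matches between an earlier agent of type $k$ and a later agent of type $j$. The variable $x_{k,a}$ stands for the rate of type-$k$ abandonments.
$$
\begin{aligned}
(CB)\qquad L^*=\min_{x\ge0}\quad & \sum_{k,j}c_{kj}x_{kj}+\sum_k a_kx_{k,a}\\
\text{s.t.}\quad&\sum_j (x_{kj}+x_{jk})+x_{k,a}=\lambda_k &&\forall k,\\
&\mu_kx_{kj}\le\lambda_jx_{k,a}&&\forall k,j .
\end{aligned}
$$
We denote the matching part of the objective by $M(x)$ and the abandonment part by $H(x)$. The next lemma is the only earlier result on this model that our proofs use.

**Lemma 1** (Aouad and Sarıtaç 2022, Lemma 1). $L^*\le \mathrm{OPT}$.

We compare policies with the benchmark through the following form of weak duality.

**Lemma 2.** *Let $v\in\mathbb R^{\mathcal T}$ and $\gamma\geq 0$ satisfy*
$$v_k+\frac1{\mu_k}\sum_j\lambda_j(v_k+v_j-c_{kj})^+\le\gamma a_k\qquad\text{for all }k. \tag{1}$$
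*Then $\sum_k\lambda_kv_k\le M(x)+\gamma H(x)$ for every feasible $x$.*

*Proof.* The two constraints of $(CB)$ give, in turn,
$$
\begin{aligned}
\sum_k\lambda_kv_k&=\sum_kx_{k,a}v_k+\sum_{k,j}x_{kj}(v_k+v_j)\\
&\le \sum_kx_{k,a}v_k+M(x)+\sum_{k,j}\frac{\lambda_jx_{k,a}}{\mu_k}(v_k+v_j-c_{kj})^+ .
\end{aligned}
$$
The claim follows from (1). □

## 4. Approximation Algorithm for Cost Minimization

We work with the two assumptions of Aouad and Sarıtaç. The first is in force throughout this section.

**Assumption 1** (triangle inequality). *For all types $i,j,k$, we have $c_{ik}\le c_{ij}+c_{jk}$ and $a_j\le a_k+c_{kj}$.*

**Assumption 2** (uniform abandonment). *All types have the same abandonment rate $\mu$.*

**Theorem 1.** *Under Assumptions 1 and 2, there is a deterministic policy $\pi$ with*
$$c^\pi\le\tfrac95L^*\le\tfrac95\,\mathrm{OPT}.$$

**Theorem 2.** *Under Assumption 1, for every $\kappa\in(0,1]$ there is a deterministic policy $\pi$ such that, for every feasible solution $x$ of $(CB)$,*
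$$c^\pi\le(1+2\kappa)M(x)+\Big(\frac2\kappa-2+2\kappa\Delta\Big)H(x). \tag{2}$$
*The choice $\kappa=1/\sqrt\Delta$ gives $c^\pi\le(4\sqrt\Delta-1)L^*$. If an optimal solution has $H(x)\le\varepsilon L^*$ for some $\varepsilon\in(0,1]$, the choice $\kappa=\sqrt{\varepsilon/\Delta}$ gives $c^\pi\le(1+4\sqrt{\varepsilon\Delta})L^*$.*

Both policies take polynomially many arithmetic operations to set up. Each event then requires $O(|\mathcal T|^2)$ arithmetic operations and one priority-queue update. The proofs have four steps.

*Step 1: Rebate policy.* We define a family of policies that price each agent on arrival.

*Step 2: Drift bound.* We bound the average cost of such a policy by the largest value of an explicit function of the state.

*Step 3: Dual fitting.* For suitable parameters, we show that in every state this function is at most $9/5$ times the value of a dual solution. This proves Theorem 1.

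*Step 4: Heterogeneous rates.* A second choice of parameters proves Theorem 2.

### 4.1. Step 1: Rebate policy

All prices are roots of equations of one form. The last assertion below extends Lemma 5 of Aouad and Sarıtaç.

**Lemma 3.** *Let the functions $\varphi_j:\mathbb R\to[0,\infty)$ be continuous and nondecreasing, and set $\varphi_j(-\infty)=0$. For each $k$, the equation*
$$\mu_k(a_k-p)=\sum_j\lambda_j\varphi_j(p-c_{kj})$$
*has a unique root $p_k$, and $p_k\le a_k$. A number $p$ satisfies $p\le p_k$ if and only if the left side is at least the right side at $p$. Under Assumption 2, the vector $(p_k)_k$ is Lipschitz.*

*Proof.* The left side is linear, strictly decreasing and zero at $a_k$. The right side is continuous, nondecreasing and nonnegative. This proves everything except the last assertion.

Let $c_{kl}<\infty$ and $p=p_k+c_{kl}$. Assumption 1 gives $p-c_{lj}\ge p_k-c_{kj}$ and $a_l-p\le a_k-p_k$. Hence
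$$\sum_j\lambda_j\varphi_j(p-c_{lj})\ge\mu(a_k-p_k)\ge\mu(a_l-p),$$
which implies $p_l\le p$. □

**State.** The policy has a weight $\kappa\in(0,1]$ and a *cap* $b_j\ge0$ for each type $j$. Every waiting agent $u$ carries a *price* $p_u$, which is fixed on arrival. A state is the list of waiting agents together with their prices. In a given state, define
$$d_j=\min_{u\text{ waiting}}\big(c_{\theta_uj}-p_u\big),\qquad m_j=\min\{b_j,d_j^+\},$$
with $d_j=\infty$ if nobody is waiting.

Thus $d_j$ is the cheapest way to match a type-$j$ arrival, net of the partner's price. The *rebate* $m_j$ is the saving that a further waiting agent may still claim for serving type $j$. By the triangle inequality, $d$ is Lipschitz, and hence so is $d^+$.

**Prices.** The *quote* $q_k$ for type $k$ is the root of
$$\mu_k(a_k-q)=\sum_j\lambda_j\Big[\kappa\,(q+m_j-c_{kj})^++(1-\kappa)(q-c_{kj})^+\Big]. \tag{3}$$
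By Lemma 3, $-\max_jb_j\le q_k\le a_k$, so all prices are bounded. When all rebates are zero, the root is the marginal cost $\bar c_k$ used by the vertex-additive policy.

> **Algorithm 1 (rebate policy).** When an agent of type $k$ arrives, compute $d$, $m$ and $q_k$ from the agents already waiting.
>
> - If $d_k\le q_k$, match the newcomer with an agent attaining the minimum in $d_k$.
> - Otherwise, let the newcomer wait with price $q_k$.

Computing $d$ requires only the largest price within each type, which we keep in a priority queue. Equation (3) is solved by sorting its at most $2|\mathcal T|$ breakpoints.

### 4.2. Step 2: Drift bound

The key property of the policy is that the savings claimed by different waiting agents never overlap, regardless of who has left in the meantime.

**Lemma 4.** *In every state reached by the policy,*
$$\sum_{u\text{ waiting}}\mu_{\theta_u}(a_{\theta_u}-p_u)\le\sum_j\lambda_j\big[\kappa(b_j-m_j)+d_j^-\big].$$

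*Proof.* Let $\nu$ be the measure on $\mathbb R$ with density $1$ on $(-\infty,0)$ and density $\kappa$ on $[0,\infty)$. We regard an interval $(s,m)$ as empty when $s\ge m$. For every $m\ge0$,
$$\nu\big((s,m)\big)=\kappa(m-s)^++(1-\kappa)(-s)^+ .$$
For a waiting agent $u$, let $d^u$ and $m^u$ be the vectors that were computed at its arrival, and define
$$I_{uj}=\big(c_{\theta_uj}-p_u,\ m_j^u\big).$$
Equation (3) then reads
$$\mu_{\theta_u}(a_{\theta_u}-p_u)=\sum_j\lambda_j\,\nu(I_{uj}). \tag{4}$$

We claim that, for fixed $j$, the intervals of the waiting agents are disjoint. Let $u$ and $w$ be waiting, where $w$ has type $k$ and arrived after $u$. Agent $u$ was waiting when $w$ arrived, so $d_j^w\le c_{\theta_uj}-p_u$.

- If $d_j^w\ge0$, then $m_j^w\le d_j^w$, so $I_{wj}$ lies to the left of $I_{uj}$.
- If $d_j^w<0$, then $m_j^w=0$. Since $w$ was not matched on arrival, $p_w<d_k^w\le d_j^w+c_{kj}\le c_{kj}$. Hence $I_{wj}$ is empty.

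This proves the claim. All these intervals are contained in $(d_j,b_j)$, whose measure is $\kappa(b_j-m_j)+d_j^-$. Summing (4) over the waiting agents completes the proof. □

In each state, define
$$y_k=\min\{q_k,d_k^+\},\qquad G_{kj}=\kappa(y_k+m_j-c_{kj})^++(1-\kappa)(y_k-c_{kj})^+ .$$
Since $y_k\le q_k$, Lemma 3 gives
$$\sum_j\lambda_jG_{kj}\le\mu_k(a_k-y_k). \tag{5}$$

**Lemma 5.** *If $\sum_j\lambda_j\big[y_j+\kappa(b_j-m_j)\big]\le K$ in every state reached by the policy, then $c^\pi\le K$.*

*Proof.* We first check that
$$\min\{q_k,d_k\}+d_k^-=y_k. \tag{6}$$
This is clear if $d_k\ge0$. If $d_k<0$, then $m_j\le d_j^+\le c_{kj}$ for all $j$. The right side of (3) then vanishes at $q=0$, so $q_k\ge0$, and both sides of (6) are zero.

Let $\Phi_t$ be the total price of the agents waiting at time $t$. An arrival of type $k$ changes $C_t+\Phi_t$ by $\min\{q_k,d_k\}$. The abandonment of agent $u$ changes it by $a_{\theta_u}-p_u$. Its drift is therefore
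$$\sum_k\lambda_k\min\{q_k,d_k\}+\sum_{u\text{ waiting}}\mu_{\theta_u}(a_{\theta_u}-p_u),$$
which is at most $K$ by Lemma 4 and (6).

The jumps are bounded and the jump rate has bounded expectation. Integrating the drift gives $\mathbb E[C_t+\Phi_t]\le Kt$. Finally, $\mathbb E|\Phi_t|$ is bounded uniformly in $t$, because the prices and the expected number of waiting agents are bounded. □

**Remark 1: Finite precision.** One may round each quote up to a multiple of $\eta>0$ before using it in Algorithm 1, which keeps the bit length of the prices bounded. Then (4) holds with "$\le$", the intervals remain disjoint, and each arrival adds at most $\eta$ more to $C_t+\Phi_t$. The arguments below apply to $y$ defined from the unrounded quotes. Hence the cost bounds increase by at most $\eta\sum_k\lambda_k$.

### 4.3. Step 3: Dual fitting

We now impose Assumption 2 and prove Theorem 1. Let the *radius* $\rho_k$ be the root of
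$$\mu(a_k-\rho)=\frac75\sum_j\lambda_j(\rho-c_{kj})^+ . \tag{7}$$
We run the policy with
$$\kappa=\frac45,\qquad b_k=\frac{\rho_k}2 .$$

Fix a state. By Lemma 3, we have $0\le\rho_k\le a_k$, and the vectors $\rho$ and $q$ are Lipschitz. So is $y$, being the minimum of two Lipschitz vectors.

**Lemma 6.** *For every $k$, we have $0\le y_k\le\rho_k$.*

*Proof.* Since $m_j\le\rho_j/2\le(\rho_k+c_{kj})/2$, we have $(m_j-c_{kj})^+\le\frac12(\rho_k-c_{kj})^+$. By (7), the right side of (3) at $q=0$ is at most $\frac27\mu(a_k-\rho_k)\le\mu a_k$. Hence $q_k\ge0$, and so $y_k\ge0$.

Suppose that $y_k>\rho_k$. For every $j$ with $c_{kj}<\rho_k$, the Lipschitz property gives
$$d_j^+\ge d_k^+-c_{kj}>\rho_k-c_{kj},\qquad b_j\ge\tfrac12(\rho_k-c_{kj}).$$
Thus $m_j\ge\frac12(\rho_k-c_{kj})$ for these $j$. It follows that, for all $j$,
$$G_{kj}\ge\Big(\frac45\cdot\frac32+\frac15\Big)(\rho_k-c_{kj})^+=\frac75(\rho_k-c_{kj})^+ .$$
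Now (5) and (7) imply $y_k\le\rho_k$, a contradiction. □

Define
$$z_j=y_j+\tfrac45(b_j-y_j)^+ .$$
Since $b_j-m_j=(b_j-d_j^+)^+\le(b_j-y_j)^+$, the sum in Lemma 5 is at most $\sum_j\lambda_jz_j$.

**Lemma 7.** *The vector $v=\frac59z$ satisfies (1) with $\gamma=1$.*

*Proof.* Put $E_{kj}=z_k+z_j-\frac95c_{kj}$. We must show that
$$\sum_j\lambda_jE_{kj}^+\le\mu\Big(\frac95a_k-z_k\Big)\qquad\text{for all }k. \tag{8}$$

Call a type $j$ *high* if $y_j\ge b_j$, and *low* otherwise. Fix $k$ and $j$ with $c=c_{kj}<\infty$; other pairs contribute nothing to (8).

If $j$ is high, then $z_j=y_j$ and $m_j=\rho_j/2$. Lemma 6 and the Lipschitz property give
$$z_j\le2m_j\qquad\text{and}\qquad z_j\le y_k+c. \tag{9}$$
If $j$ is low, then $z_j=(y_j+2\rho_j)/5$ and $y_j\le m_j$, so
$$z_j\le\tfrac15(m_j+2\rho_k+2c). \tag{10}$$

We abbreviate
$$A=y_k+m_j-c,\qquad B=y_k-c,\qquad R=\rho_k-c .$$
Then $B\le A$ and $G_{kj}=\frac45A^++\frac15B^+$.

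*Case 1: $k$ is high.* Here $z_k=y_k$. If $j$ is high, we average the two bounds in (9) with weights $\frac35$ and $\frac25$, and obtain
$$E_{kj}\le y_k+\tfrac65m_j+\tfrac25(y_k+c)-\tfrac95c=\tfrac65A+\tfrac15B\le\tfrac32G_{kj}.$$
If $j$ is low, then (10) and $B\le A$ give
$$E_{kj}\le y_k+\tfrac15m_j+\tfrac25\rho_k-\tfrac75c=\tfrac15A+\tfrac45B+\tfrac25R\le G_{kj}+\tfrac25R^+ .$$
In both situations, $E_{kj}^+\le\frac32G_{kj}+\frac25(\rho_k-c_{kj})^+$. By (5), (7) and $y_k,\rho_k\ge0$,
$$\sum_j\lambda_jE_{kj}^+\le\tfrac32\mu(a_k-y_k)+\tfrac27\mu(a_k-\rho_k)\le\mu\Big(\tfrac{25}{14}a_k-y_k\Big).$$
This implies (8), since $\frac{25}{14}<\frac95$.

*Case 2: $k$ is low.* Here $z_k=(y_k+2\rho_k)/5$. If $j$ is high, we average the two bounds in (9) with weights $\frac25$ and $\frac35$, and obtain
$$E_{kj}\le\tfrac15(y_k+2\rho_k)+\tfrac45m_j+\tfrac35(y_k+c)-\tfrac95c=\tfrac45A+\tfrac25R .$$
If $j$ is low, then (10) gives
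$$E_{kj}\le\tfrac15\big(y_k+m_j+4\rho_k-7c\big)\le\tfrac15A+\tfrac45R .$$
In both situations, $E_{kj}^+\le G_{kj}+\frac45(\rho_k-c_{kj})^+$. By (5) and (7),
$$\sum_j\lambda_jE_{kj}^+\le\mu(a_k-y_k)+\tfrac47\mu(a_k-\rho_k)=\mu\Big(\tfrac{11}7a_k-y_k-\tfrac47\rho_k\Big).$$
This implies (8), since $\frac{11}7<\frac95$ and $y_k+\frac47\rho_k\ge z_k$. □

*Proof of Theorem 1.* By Lemmas 2 and 7, $\sum_j\lambda_jz_j\le\frac95L^*$ in every state. Lemma 5 gives $c^\pi\le\frac95L^*$, and Lemma 1 gives the comparison with $\mathrm{OPT}$. □

### 4.4. Step 4: Heterogeneous rates

Without Assumption 2, the quotes need not be Lipschitz. We compensate with larger caps and a smaller weight.

*Proof of Theorem 2.* Let $\bar c_k\in[0,a_k]$ be the root of
$$\mu_k(a_k-p)=\sum_j\lambda_j(p-c_{kj})^+, \tag{11}$$
and run the policy with weight $\kappa$ and caps $b=\bar c$. Fix a state and a feasible solution $x$.

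The right side of (3) dominates that of (11), so $q_k\le\bar c_k$ and hence $y_k\le m_k$. The sum in Lemma 5 is therefore at most
$$(1-\kappa)\sum_k\lambda_ky_k+\kappa\sum_k\lambda_k\bar c_k . \tag{12}$$

*The first sum.* We have $m_j\le a_j\le a_k+c_{kj}$, so the right side of (3) vanishes at $q=-a_k$. Thus $y_k\ge-a_k$. Moreover, $G_{kj}\ge\kappa(y_k+y_j-c_{kj})^+$, because $y_j\le m_j$. By (5), the left side of (1) at $v=y$ is at most
$$y_k+\frac{a_k-y_k}{\kappa}\le\Big(\frac2\kappa-1\Big)a_k .$$
Lemma 2 yields $\sum_k\lambda_ky_k\le M(x)+(\frac2\kappa-1)H(x)$.

*The second sum.* Let $\tilde c_k$ be the root of (11) with $\mu_k$ replaced by $\max_i\mu_i$. By Lemma 3, we have $\bar c_k\le\tilde c_k\le a_k$, and $\tilde c$ is Lipschitz. The vector $v=\tilde c/3$ therefore satisfies $(v_k+v_j-c_{kj})^+\le\frac23(\tilde c_k-c_{kj})^+$. For this vector, the left side of (1) is at most
$$\frac{\tilde c_k}3+\frac{2\Delta}3(a_k-\tilde c_k)\le\frac{2\Delta}3a_k .$$
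Lemma 2 yields $\sum_k\lambda_k\bar c_k\le3M(x)+2\Delta H(x)$.

Substituting these two bounds shows that (12) is at most
$$(1+2\kappa)M(x)+\Big(\frac2\kappa-3+\kappa+2\kappa\Delta\Big)H(x).$$
Since $\kappa\le1$, Lemma 5 gives (2).

Now let $x$ be optimal. For $\kappa=1/\sqrt\Delta$, the two coefficients in (2) are at most $3$ and $4\sqrt\Delta-2$, and both are at most $4\sqrt\Delta-1$. If $H(x)\le\varepsilon L^*$, the right side of (2) is at most $(1+2\kappa\Delta+2\varepsilon/\kappa)L^*$. This equals $(1+4\sqrt{\varepsilon\Delta})L^*$ for $\kappa=\sqrt{\varepsilon/\Delta}$. □

## 5. Reward Maximization in Thick Markets

In this section, a match earns a finite reward $r_{kj}=r_{jk}\ge0$ and abandonments are free. Assumptions 1 and 2 are not needed. Let $r^\pi$ be the limit inferior of the expected reward per unit of time under $\pi$, and let
$$F^*=\max\Big\{\sum_{k,j}r_{kj}x_{kj}\ :\ x\ge0,\ \ \sum_j(x_{kj}+x_{jk})\le\lambda_k\ \text{ for all }k\Big\}.$$
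Each agent is matched at most once, so $F^*$ bounds the average reward of every policy, even one that knows the future.

**Theorem 3.** *Suppose that $\mu_k\le\sigma\lambda_k$ for all $k$, where $\sigma<1$. Then there is a deterministic policy $\pi$ with $r^\pi\ge(1-2\sqrt\sigma)F^*$.*

*Proof.* Put $\kappa=\sqrt\sigma$. In a given state, let $o_j=\max_u(r_{\theta_uj}-p_u)^+$, where the maximum is over the waiting agents and is zero if there are none. Let $q_k\ge0$ be the root of
$$\mu_kq=\kappa\sum_j\lambda_j(r_{kj}-q-o_j)^+ .$$
If $o_k>q_k$, an arrival of type $k$ is matched with an agent attaining $o_k$. Otherwise it waits with price $q_k$.

Let $o^u$ be the vector seen by agent $u$ on arrival. For fixed $j$, the intervals $(o_j^u,\ r_{\theta_uj}-p_u)$ of the waiting agents lie in $(0,o_j)$. They are disjoint, because each starts at or after the right endpoints of the earlier ones. Hence
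$$\sum_{u\text{ waiting}}\mu_{\theta_u}p_u\le\kappa\sum_j\lambda_jo_j .$$
With $y_k=\max\{q_k,o_k\}$, the drift of the cumulative reward plus the total price is therefore at least $(1-\kappa)\sum_k\lambda_ky_k$.

The price equation also gives $\kappa\sum_j\lambda_j(r_{kj}-y_k-y_j)^+\le\mu_ky_k$. A solution $x$ attaining $F^*$ has $x_{kj}\le\lambda_j$, so
$$F^*\le\sum_{k,j}x_{kj}(y_k+y_j)+\sum_{k,j}\lambda_j(r_{kj}-y_k-y_j)^+\le\Big(1+\frac\sigma\kappa\Big)\sum_k\lambda_ky_k .$$
In every state, the drift is thus at least $\frac{1-\sqrt\sigma}{1+\sqrt\sigma}F^*\ge(1-2\sqrt\sigma)F^*$. The prices are bounded by the largest reward, and we conclude as in Lemma 5. □

## 6. Negative Results

We now show that Theorem 1 requires a change of policy, and we bound what can be proved against $(CB)$.

**Theorem 4.** *Let $\delta>0$, and let $\ell$ be a positive integer.*

*(a) On some instance satisfying Assumptions 1 and 2, the vertex-additive policy costs at least $(2-\delta)\,\mathrm{OPT}$.*

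*(b) On some instance satisfying Assumptions 1 and 2, $\mathrm{OPT}\ge(\frac76-\delta)L^*$.*

*(c) On some instance satisfying Assumption 1 with $\Delta=4\ell^2$, $\mathrm{OPT}\ge\frac{\sqrt\Delta}4L^*$.*

*In all three instances, $L^*>0$.*

*Proof.* All penalties below are positive. The constraints of $(CB)$ do not allow every $x_{k,a}$ to vanish, so $L^*>0$.

*Part (a).* Take $2n$ types, grouped into $n$ pairs of partners. Each type has arrival rate $1$, abandonment rate $\mu\le1$ and penalty $2$. Matching partners costs $1$. Every other match, including one within a type, costs $2$. Both assumptions hold.

The marginal costs are $\bar c_k=(1+2\mu)/(1+\mu)>1$. The vertex-additive policy therefore matches any two agents as soon as both are present. The type of the later agent is uniform, so a match costs $2-\frac1{2n}$ on average. An abandonment costs $2$. The policy thus pays at least $1-\frac1{4n}$ per agent, or $2n-\frac12$ per unit of time.

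On the other hand, $(CB)$ has the feasible solution
$$x_{k,a}=\frac{\mu}{2+\mu},\qquad x_{kk'}=\frac1{2+\mu}, \tag{13}$$
where $k'$ is the partner of $k$ and all other variables are zero. It has $M(x)\le n$ and $H(x)\le2n\mu$. Inequality (2) with $\kappa=\sqrt\mu$ gives $\mathrm{OPT}\le n(1+6\sqrt\mu)$. It remains to take $n$ large and $\mu$ small.

*Part (b).* Use the same instance with $n=1$ and penalty $\frac98+\frac1{2\mu}$. Solution (13) gives $L^*\le(3+9\mu/4)/(2+\mu)$, which tends to $\frac32$ as $\mu\to0$. We show that $\mathrm{OPT}\ge\frac74$.

Fix a policy. Let $N_1$ and $N_2$ be the numbers of waiting agents of the two types, let $N=N_1+N_2$, and set
$$V=\max\{N_1,N_2\}-\tfrac18\,\mathbb I(N\text{ is odd}).$$
No match decreases $C_t+V$. An abandonment lowers $V$ by at most $\frac98$, so abandonments contribute at least $N/2$ to the drift of $C_t+V$. Arrivals contribute $\frac74$ if $N=0$, at least $\frac54$ if $N$ is odd, and at least $\frac34$ otherwise. The total is always at least $\frac74$. Since $\mathbb E|V|$ is bounded, $c^\pi\ge\frac74$.

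*Part (c).* Take two types with arrival rates $1$ and penalties $1$. All matches are free, $\mu_1=1/\Delta$ and $\mu_2=1$. The solution $x_{12}=1-1/\Delta$, $x_{1,a}=x_{2,a}=1/\Delta$ shows that $L^*\le2/\Delta$.

Fix a policy and a time $t$, and let $n_i=\frac1t\int_0^t\mathbb E[N_i(s)]\,ds$. Then
$$\frac{\mathbb E[C_t]}t=\frac{n_1}\Delta+n_2=\frac\ell\Delta\Big(\frac{n_1}\ell+4\ell n_2\Big). \tag{14}$$
Put $D=N_1-N_2$ and
$$f(D)=\sum_{i>D}\min\{\ell,(\ell-i)^+\},$$
where the sum is over integers. The function $f$ is nonincreasing and changes by at most $\ell$ per unit step. Moreover,
$$f(D+1)+f(D-1)-2f(D)=\mathbb I(0\le D<\ell)\ge1-\frac{N_1}\ell-N_2 .$$
The left side is the contribution of arrivals to the drift of $f(D)$.

Only two kinds of departures can decrease $f(D)$.

- A type-2 abandonment decreases it by at most $\ell$. The expected number of these by time $t$ is $tn_2$.
- A match between two type-2 agents decreases it by at most $2\ell$. The later of the two found a type-2 agent waiting on arrival, so the expected number of these matches is at most $tn_2$.

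Consequently,
$$\mathbb E[f(D(t))]-f(0)\ge t\Big(1-\frac{n_1}\ell-(1+3\ell)n_2\Big).$$
The left side is bounded in $t$, because $f(D)\le\ell(\ell+N_2)$. Hence $n_1/\ell+4\ell n_2\ge1-O(1/t)$. By (14), $\mathrm{OPT}\ge\ell/\Delta\ge\frac\ell2L^*=\frac{\sqrt\Delta}4L^*$. □

## 7. Concluding Remarks

**Open question 1: The exact gap of the benchmark.** Under Assumptions 1 and 2, the worst-case ratio $\mathrm{OPT}/L^*$ lies between $7/6$ and $9/5$. We do not know whether either bound is tight. Lemma 7 fits the dual one type at a time, and an argument that moves dual value between types might do better.

**Open question 2: Arbitrary abandonment rates.** Theorems 2 and 4 show that, under Assumption 1, the worst-case gap of $(CB)$ has order $\sqrt\Delta$. They leave open a constant-factor approximation for arbitrary rates. Such a result would need a stronger lower bound, one that accounts for the reserve of patient agents required to absorb random imbalances.
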